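\documentclass[aps,pre,nofootinbib,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand\AId{AI$^\dagger$\xspace}
\newcommand\AIId{AII$^\dagger$\xspace}
\newcommand\E{\mathbb E}
\newcommand\Prob{\mathbb P}
\newcommand\pn{\tilde P^{(n)}_\beta}
\newcommand\dtv{d_{\mathrm{TV}}}
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\spec{spec}
\DeclareMathOperator\ad{ad}

\begin{document}

\title{Superexponentially convergent approximation for complex spacing ratios\\ in the complex symmetric and self-dual Gaussian ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Dusa and Wettig found a rapidly converging approximation to the distribution of complex spacing ratios in the Ginibre ensemble and asked for its counterpart in the two other bulk classes, \AId and \AIId. We construct such an approximation for the Gaussian ensembles of all three classes. It is the law of the ratio of the two smallest eigenvalues of an explicit $n\times n$ matrix with independent entries. We prove that its total variation distance from the limit of infinite matrix size is at most $Ce^{-cn\log n}$. More generally, with probability exponentially close to one, all eigenvalues of this matrix in a disk of radius $c\sqrt n$ can be made to coincide exactly with the neighbors of a typical eigenvalue of the infinite system.
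\end{abstract}

\maketitle

\section{Introduction}

An open quantum system is governed by a non-Hermitian operator, whose eigenvalues spread over a region of the complex plane. The shape of this region depends on the system. If the dynamics is chaotic, however, the arrangement of nearby eigenvalues is expected to be that of a large random matrix with the same symmetries \cite{GHS}. Testing this expectation requires accurate predictions from random matrix theory (RMT) at infinite matrix size.

Ratios of spacings are convenient for such tests because they do not require knowledge of the local density \cite{OH,Atas}. For complex spectra, S\'a, Ribeiro, and Prosen \cite{SRP} assign to an eigenvalue $\lambda_k$, with nearest neighbor $\lambda_k^{\rm NN}$ and second nearest neighbor $\lambda_k^{\rm NNN}$, the number
\begin{align}
  \label{eq:csr}
  z_k=\frac{\lambda_k^{\rm NN}-\lambda_k}{\lambda_k^{\rm NNN}-\lambda_k}\,.
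\end{align}
Its distribution $P(z)$ involves correlations of all orders. For the Ginibre ensemble, Dusa and Wettig \cite{DW} approximated $P(z)$ by a formula that amounts to pinning one eigenvalue of an $N\times N$ matrix at the origin (see also \cite{Akemann}). They observed numerically that it converges exponentially fast in $N$. They asked for a similar treatment of the two other bulk classes \cite{Hamazaki}, \AId and \AIId, which are represented by complex symmetric and complex self-dual matrices.

The joint eigenvalue densities of these two Gaussian ensembles have since been found by Xiao, Chen, and Ryu \cite{XCR}. From them Kawabata \cite{Kawabata} derived the pinned distributions at finite $N$, in algebraic form for \AIId and as integrals for \AId. No error estimate comes with these results, and the rapid convergence appears to be lost. At $N=10$ the values of $\langle|z|\rangle$ in \cite{Kawabata} differ from the large-$N$ values by $3$ to $4\times10^{-3}$, compared with $4\times10^{-5}$ for the Ginibre ensemble. Power laws are indeed present far from the boundary. In class \AId the density at the origin is $N/(N+1)$ times its limit \cite{AFS}, and in both classes the pair correlation is predicted to decay only like the inverse sixth power of the distance \cite{XCR}.

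We show here that superexponential convergence can nevertheless be achieved in all three classes, by using a different finite matrix. The matrix has independent entries and is triangular up to a cyclic permutation of its rows. The error is controlled in total variation and for the whole local configuration of eigenvalues, so the result also covers spacing distributions, hole probabilities, and higher-order ratios. We treat only the Gaussian ensembles, and our approximation is a finite-dimensional integral rather than a closed expression.

Several ingredients come from earlier work. Sparse models with independent parameters, and random operators as their limits, are familiar for Hermitian and unitary matrices \cite{DE,KN,RRV}. Krishnapur and Vir\'ag \cite{KV} used the Hessenberg form of a Ginibre matrix to write its local limit as the zero set of a conditionally Gaussian analytic function. We reduce the \emph{inverse} matrix instead, as in the shift-and-invert Arnoldi method \cite{Saad}. The eigenvectors of the smallest eigenvalues then concentrate on the first few coordinates, which is the source of the fast convergence. To reach the classes \AId and \AIId we use the ground state of the Chern--Simons matrix model \cite{Poly,HvR,KS}. Its relation to the Calogero operator \cite{Poly,EG} matches the one found for these classes in \cite{XCR}.

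In Sec.~\ref{sec:derivation} we state our results and derive the approximation. Section~\ref{sec:conv} contains the error estimate. In Sec.~\ref{sec:rmt} we identify the limit of the approximation with the bulk limit of RMT, and in Sec.~\ref{sec:ratio} we pass to spacing ratios. Section~\ref{sec:summary} is a summary.

\section{Derivation of the approximation}
\label{sec:derivation}

\subsection{Definitions and results}

For $\beta=1,2,4$ let $M$ be, respectively, a complex symmetric $N\times N$ matrix (class \AId), a general complex $N\times N$ matrix (Ginibre), or a complex self-dual $2N\times2N$ matrix (class \AIId). Its density is proportional to $\exp(-\tr MM^\dagger)$. For $\beta=4$ the trace is halved and each doubly degenerate eigenvalue is counted once. We put $\kappa=\beta/2$ and $B_R=\{u\in\mathbb C:|u|<R\}$. The letters $C$ and $c$ denote positive constants that may change from line to line. Point configurations carry the vague topology.

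Let $\nu_\gamma$ be the law on $\mathbb C$ with density $|u|^{2\gamma-2}e^{-|u|^2}/\pi\Gamma(\gamma)$. Thus $\nu_1$ is the standard complex Gaussian, and under $\nu_\gamma$ the variable $|u|^2$ is gamma distributed with shape $\gamma$. Let $L$ be an infinite upper triangular matrix with independent entries, $L_{ij}\sim\nu_1$ for $i<j$ and $L_{jj}\sim\nu_{\gamma_j}$. We use two sets of parameters,
\begin{subequations}
\begin{align}
  \text{bulk:}&\qquad\gamma_j=1+\kappa(j-1)\,,\label{eq:bulk}\\
  \text{pinned:}&\qquad\gamma_1=2\,,\quad\gamma_j=1+\kappa j\quad(j\ge2)\,.\label{eq:pinned}
\end{align}
\end{subequations}
Both satisfy $(j+1)/2\le\gamma_j\le2j+1$. Our matrix is the upper left corner of $L$ with its first row moved to the bottom,
\begin{align}
  \label{eq:J}
  J_n=\begin{pmatrix}
    0&L_{22}&L_{23}&\cdots&L_{2n}\\
    0&0&L_{33}&\cdots&L_{3n}\\
    \vdots&&&\ddots&\vdots\\
    0&0&0&\cdots&L_{nn}\\
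    L_{11}&L_{12}&L_{13}&\cdots&L_{1n}
  \end{pmatrix}.
\end{align}
For the pinned parameters and $n\ge2$, order the eigenvalues of $J_n$ by increasing modulus. We define $\pn(z)$ to be the density of $z=\lambda_1/\lambda_2$.

\begin{theorem}
\label{thm:ratio}
For each $\beta\in\{1,2,4\}$, the empirical distribution of the $N$ ratios \eqref{eq:csr} of $M$ converges weakly in probability, as $N\to\infty$, to a deterministic law with a density $P_\beta$. For all $n\ge2$,
\begin{align}
  \label{eq:main}
  \int d^2z\,\bigl|\pn(z)-P_\beta(z)\bigr|\le Ce^{-cn\log n}\,.
\end{align}
\end{theorem}

The same bound follows for the radial and angular marginals, and for all moments such as $\langle|z|\rangle$ and $\langle\cos\arg z\rangle$. Theorem~\ref{thm:ratio} rests on a statement about whole configurations. For a stationary point process $Z$ we write $Z^!$ for its reduced Palm version, i.e., the other points as seen from a typical point.

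\begin{theorem}
\label{thm:process}
Let $\beta\in\{1,2,4\}$, and let $w$ be uniform in $B_{\sqrt{\kappa N}}$ and independent of $M$. As $N\to\infty$, $\spec M-w$ converges in law to a simple, stationary, mixing point process $Z$ of intensity $1/\pi\kappa$. For all $n\ge2$ and $R\ge1$, with the bulk parameters,
\begin{align}
  \label{eq:tv}
  \dtv\bigl(\spec J_n\cap B_R,\;Z\cap B_R\bigr)\le\Bigl(\frac{CR^2}{n}\Bigr)^{cn}.
\end{align}
With the pinned parameters the same bound holds with $Z^!$ in place of $Z$.
\end{theorem}

Here $\dtv$ is the total variation distance between the laws. Taking $R$ to be a small multiple of $\sqrt n$ gives an exact coupling, up to an exponentially small probability, on a disk whose mean number of points is proportional to $n$.

\subsection{Triangular form of the Gaussian ensembles}

Let $\Omega(X)=\det(e_1,Xe_1,\ldots,X^{N-1}e_1)$. For $\kappa>0$ let $X$ be a general complex $N\times N$ matrix with density proportional to
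\begin{align}
  \label{eq:X}
  |\Omega(X)|^{2\kappa-2}\exp(-\tr XX^\dagger)\,.
\end{align}
A unitary upper Hessenberg matrix $Q$ with positive subdiagonal is parametrized \cite{KN} by $\alpha_1,\ldots,\alpha_{N-1}\in B_1$ and a phase $\alpha_N$. With $\alpha_0=-1$ and $\rho_j=(1-|\alpha_j|^2)^{1/2}$,
\begin{align}
  \label{eq:Q}
  Q_{j+1,j}=\rho_j\,,\qquad Q_{ij}=-\alpha_{i-1}\bar\alpha_j\,\rho_i\cdots\rho_{j-1}\quad(i\le j)\,.
\end{align}

\begin{proposition}
\label{prop:form}
(a) Fix $w\in\mathbb C$. A random unitary conjugation that fixes $e_1$ turns $X-w$ into $AQ^\dagger$, where $A$ is upper triangular and $(A,\alpha)$ has density proportional to
\begin{align}
  \label{eq:AQ}
  \prod_{j\le N}|A_{jj}|^{2\kappa(j-1)}\prod_{j<N}\rho_j^{2\kappa(N-j)-2}\,\exp\bigl[-\tr(A+wQ)(A+wQ)^\dagger\bigr]\,.
\end{align}
(b) For $\kappa=1/2,1,2$ the spectra of $X$ and $M$ have the same law.
\end{proposition}

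\begin{proof}
(a) First let $\kappa=1$ and $w=0$. Householder transformations fixing $e_1$ bring $X^{-1}$ to Hessenberg form with positive subdiagonal entries $b_j$, with Jacobian $\prod_jb_j^{2(N-j)-1}$. We eliminate the $b_j$ in turn by unitary operations on rows $j$ and $j+1$. This writes the Hessenberg matrix as $QY$, with $Y$ upper triangular and $Y_{jj}>0$. In step $j$ the current diagonal entry and $b_j$ equal $Y_{jj}\bar\alpha_j$ and $Y_{jj}\rho_j$, while the later columns are only rotated. The Jacobian thus becomes
\begin{align*}
  \prod_{j\le N}Y_{jj}^{2(N-j)+1}\prod_{j<N}\rho_j^{2(N-j)-2}\,.
\end{align*}
The first product is the Jacobian of the ordinary QR decomposition, and the density of $X^{-1}$ depends only on $Y$. Hence $A=Y^{-1}$ is independent of $Q$ and is distributed like the triangular factor in the RQ decomposition of a Ginibre matrix. By Gram--Schmidt orthogonalization of the rows, the entries of $A$ are independent, Gaussian above the diagonal, and $A_{jj}^2$ is gamma distributed with shape $j$.

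Now replace $(A,Q)$ by $(\Theta A\Theta',\Theta Q\Theta')$. Here $\Theta'$ is diagonal with independent uniform phases, and $\Theta$ is diagonal with $\Theta_{11}=1$ and $\Theta_{j+1,j+1}=\bar\Theta'_{jj}$. This gives the $A_{jj}$ independent uniform phases and merely rotates the other parameters, which proves \eqref{eq:AQ} in this case.

Since $QY$ is Hessenberg with subdiagonal moduli $\rho_j/|A_{jj}|$, we have
\begin{align*}
  |\Omega(X)|=|\det X|^{N-1}\bigl|\det(e_1,X^{-1}e_1,\ldots,X^{1-N}e_1)\bigr|=\prod_{j\le N}|A_{jj}|^{j-1}\prod_{j<N}\rho_j^{N-j}\,.
\end{align*}
Moreover $\Omega(X-w)=\Omega(X)$. The general case follows by reweighting, which also shows that \eqref{eq:X} is integrable.

(b) Let $p$ and $q$ be homogeneous symmetric polynomials in the eigenvalues with real coefficients. In both ensembles $\E[p\bar q]=0$ unless they have the same degree $d$. The space of matrices $M$ is the complexification of the Euclidean space of Hermitian matrices with Dyson index $\beta$. The Laplacian $\Delta$ of that space acts on symmetric polynomials as
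\begin{align*}
  \mathcal L_\beta=\sum_i\partial_i^2+\beta\sum_{i<j}\frac{\partial_i-\partial_j}{\lambda_i-\lambda_j}\,.
\end{align*}
For the Gaussian inner product of holomorphic polynomials, the adjoint of multiplication by $q$ is $q(\partial)=(\ad\Delta)^dq/2^dd!$ (compare \cite{Heckman}). Therefore
\begin{align}
  \label{eq:moments}
  \E[p\bar q]=\frac1{2^dd!}\bigl[(\ad\mathcal L_\beta)^dq\bigr]p
\end{align}
for $M$. We claim that \eqref{eq:moments} also holds for $X$, with $\beta=2\kappa$.

Suppose first that $s=\kappa-1$ is a nonnegative integer, and now let $\Delta=\sum_{ij}\partial^2/\partial X_{ij}\partial X_{ji}$. Define $\Omega(X,v)$ with a general vector $v$ in place of $e_1$. The polynomial $h=\Delta\Omega^s$ satisfies $h(gXg^{-1},gv)=(\det g)^sh(X,v)$. Conjugation by $(v,Xv,\ldots,X^{N-1}v)$ brings $X$ to companion form, so $h$ is a polynomial multiple of $\Omega^s$. Its degree is smaller, and hence $h=0$.

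The gradient of $p$ changes the eigenvalues and leaves the eigenvectors fixed. At fixed eigenvectors, $\Omega$ is proportional to the Vandermonde determinant. The product rule thus gives $\Delta(\Omega^sp)=\Omega^s\mathcal L_{2+2s}\,p$. Moving $q$ to the other side of the Gaussian inner product of $\Omega^sp$ and $\Omega^sq$ yields \eqref{eq:moments}.

For general $\kappa$ we use \eqref{eq:AQ} with $w=0$. The average of $p\bar q$ over $A$ is a polynomial in $\kappa$, $\alpha_j$, $\bar\alpha_j$, and $\rho_j$. It is even in each $\rho_j$, because a change of sign of $\rho_j$ is a conjugation by a diagonal sign matrix. The $\rho_j^2$ are independent beta variables with parameters $\kappa(N-j)$ and $1$. Hence $\E[p\bar q]$ is rational in $\kappa$, and \eqref{eq:moments} extends to all $\kappa>0$.

It remains to check that these moments determine the law. By homogeneity, each of the two spectra is the square root of a gamma variable times an independent bounded configuration. The gamma variable with the smaller shape is distributed like the other one times an independent beta variable, which we absorb into the bounded configuration. The two bounded configurations then have the same moments $\E[p\bar q]$. By the Stone--Weierstrass theorem they have the same law.
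\end{proof}

This explains the choice \eqref{eq:J}. At $w=0$, the matrix $A$ is a corner of $L$ with the bulk parameters, and $\alpha_j$ is of order $N^{-1/2}$ for fixed $j$. If we take $N=n$ but give $\alpha_1,\ldots,\alpha_{n-1}$ their limiting value zero, and set $\alpha_n=1$, then $Q^\dagger A=J_n$.

\subsection{The infinite matrix}

In this subsection and in Sec.~\ref{sec:conv} either set of parameters may be used. Let $S$ be the shift $Se_j=e_{j+1}$. Let $D_{a,b}(u)$ be the principal minor of $L-uS$ with indices $a,\ldots,b$, and put $D_{b+1,b}=1$. Expansion along the first row gives
\begin{align}
  \label{eq:D}
  D_{a,b}=\sum_{l=a}^bL_{al}\,u^{l-a}D_{l+1,b}\,,\qquad\det(u-J_n)=u^n-D_{1,n}(u)\,.
\end{align}
The coefficients of $D_{1,n}$ are an invertible linear function of $L_{11},\ldots,L_{1n}$. Thus the eigenvalues of $J_n$ have a joint density, and $\pn$ is well defined. Put
\begin{align*}
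  F_{a,b}=\frac{D_{a,b}}{L_{aa}\cdots L_{bb}}\,,\qquad\omega_{ij}=\frac{L_{ij}\,u^{j-i}}{L_{ii}\cdots L_{jj}}\quad(i<j)\,.
\end{align*}
By \eqref{eq:D}, $F_{a,b}$ is the sum of $\prod\omega_{ij}$ over all families of disjoint intervals $[i,j]\subset[a,b]$ with $i<j$. Given the diagonal of $L$, these terms are orthogonal. Hence $F_{a,b}$ is a martingale in $b$ with second moment at most $\exp\sum_{i<j}|u|^{2(j-i)}|L_{ii}\cdots L_{jj}|^{-2}$. Almost surely,
\begin{align}
  \label{eq:BC}
  |L_{jj}|\ge j^{1/3}\quad\text{and}\quad\max_{i<j}|L_{ij}|\le\log j\qquad\text{for all large }j\,,
\end{align}
so this bound is finite, locally uniformly in $u$. By martingale convergence in $L^2(B_R)$, the polynomials $F_{a,b}$ converge almost surely and locally uniformly to an entire function $F_a=F_{a,\infty}$ with $F_a(0)=1$.

\begin{lemma}
\label{lem:ratio}
(a) Suppose that $|\omega_{ij}|\le8^{i-j}$ on $B_R$ for all $j>i>m$. Then for $a>m$ and $a\le b\le\infty$, the function $F_{a,b}$ has no zeros in $B_R$, and $|F_{a,b}/F_{a+1,b}-1|\le1/2$ there.

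(b) For $m\le n\le b\le\infty$ we have $F_{1,b}/F_{m+1,b}-F_{1,n}/F_{m+1,n}=O(u^{n+1-m})$ as $u\to0$.
\end{lemma}

\begin{proof}
For finite $b$ the ratios $r_a=F_{a,b}/F_{a+1,b}$ satisfy
\begin{align*}
  r_a=1+\sum_{l=a+1}^b\frac{\omega_{al}}{r_{a+1}\cdots r_l}\,.
\end{align*}
Downward induction on $a$ gives (a), since $\sum_{j\ge1}4^{-j}<1/2$. It also shows that $r_a$ is independent of $b\ge n$ modulo $u^{n+1-a}$, since $\omega_{al}=O(u^{l-a})$. Multiplying $r_1,\ldots,r_m$ gives (b). The case $b=\infty$ follows by taking limits and using Hurwitz's theorem.
\end{proof}

By \eqref{eq:BC}, almost surely the hypothesis of (a) holds for every $R$ with some $m$. We define
\begin{align*}
  \zeta=L_{11}F_1\,,\qquad\psi_l=\frac{u^{l-1}F_{l+1}}{L_{22}\cdots L_{ll}}\quad(l\ge1)\,.
\end{align*}
On any disk we have $|\psi_l|\le2|u\psi_{l-1}/L_{ll}|$ for large $l$. Thus $\psi$ is an entire $\ell^2$-valued function whose components decay faster than exponentially. It never vanishes, because $\psi_1(0)=1$ and $\psi_l(u)\ne0$ for $u\ne0$ and large $l$. By dominated convergence, \eqref{eq:D} becomes
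\begin{align}
  \label{eq:psi}
  \zeta=\sum_{l\ge1}L_{1l}\psi_l\,,\qquad u\psi_{i-1}=\sum_{l\ge i}L_{il}\psi_l\quad(i\ge2)\,,
\end{align}
that is, $(L-uS)\psi=\zeta e_1$. We denote the zero set of $\zeta$ by $Z_L$.

The vector $\psi$ does not depend on the first row of $L$. At each zero of $\psi_1$, the sum $\sum_{l\ge2}L_{1l}\psi_l$ is therefore a nondegenerate Gaussian, and almost surely nonzero. Hence
\begin{align}
  \label{eq:T}
  Z_L=T^{-1}(L_{11})\,,\qquad T=-\frac1{\psi_1}\sum_{l\ge2}L_{1l}\psi_l\,,\qquad T(0)=0\,,\quad T'(0)=-\frac{L_{12}}{L_{22}}\,.
\end{align}
The meromorphic function $T$ is independent of $L_{11}$.

\begin{lemma}
\label{lem:ties}
Almost surely the zeros of $\zeta$ are simple and have distinct moduli.
\end{lemma}

\begin{proof}
The critical values of $T$ are countable, which gives simplicity. Suppose that, given $T$, a tie has positive probability. Then two different local inverses of $T$ have equal modulus on a set of positive area. Their quotient is then a constant $\omega\ne1$, so $T(\omega u)=T(u)$ identically. This contradicts $T'(0)\ne0$.
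\end{proof}

\section{Convergence of the approximation}
\label{sec:conv}

\begin{proposition}
\label{prop:tv}
For either set of parameters, $n\ge2$, and $R\ge1$, we have $\dtv(\spec J_n\cap B_R,Z_L\cap B_R)\le(CR^2/n)^{cn}$.
\end{proposition}

The proof occupies this section. Lemma~\ref{lem:ratio} will show that the two characteristic functions are extremely close once zero-free factors are removed. We then change the first row of $L$ slightly so that their zeros agree exactly.

Write $R=\sqrt n\,K^{-5}$. We may assume that $K$ exceeds a large constant, since otherwise the claim is trivial. Then $n\ge K^{10}$ is large as well. It suffices to prove a bound of the form $C^nK^{-cn}$. We set
\begin{align*}
  m_0=\lfloor n/1200\rfloor\,,\qquad m=4m_0\,.
\end{align*}
In this section we divide $L$ and $u$ by $\sqrt n$ and keep the same letters. The original entries are denoted by $\hat L_{ij}=\sqrt n\,L_{ij}$. The $\omega_{ij}$ and $F_{a,b}$ are unchanged, and the window becomes $|u|<K^{-5}$.

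\subsection{Typical matrices}

Put
\begin{align*}
  \chi_a=\sum_{l>a}2^{a-l}|\hat L_{al}|\,,\qquad\theta_a=\max\Bigl\{1,\frac{\sqrt a/K+\chi_a}{|\hat L_{aa}|}\Bigr\}\,.
\end{align*}
Let $\mathcal G$ be the event that the following conditions hold:
\begin{enumerate}
\item[(i)] $|L_{ij}|\le K\sqrt{1+j/n}$ for all $i\le j$;
\item[(ii)] $|L_{jj}|\ge K^{-1}\sqrt{j/n}$ for all $j>m_0$;
\item[(iii)] $|L_{11}\cdots L_{kk}|\ge K^{-k}$ for $k=m_0$ and $k=m$;
\item[(iv)] $\prod_{a\le n}\theta_a^{\,a}\le K^m$.
\end{enumerate}
We claim that
\begin{align}
  \label{eq:good}
  \Prob(\mathcal G^c)\le C^nK^{-cn}\,.
\end{align}
For (i) and (ii), use a union bound. A gamma variable of shape $\gamma$ exceeds $x$ with probability at most $2^\gamma e^{-x/2}$, and is smaller than $x$ with probability at most $(ex/\gamma)^\gamma$.

Next, $\E|\hat L_{aa}|^{-t}=\Gamma(\gamma_a-t/2)/\Gamma(\gamma_a)\le(C/a)^{t/2}$ for $1\le t\le\gamma_a$. The case $t=1$, Markov's inequality, and $n^k/k!\le e^n$ take care of (iii).

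For (iv), the $L^t$ norm of $\chi_a$ is at most $C\sqrt t$ by Minkowski's inequality. With $t=\max\{1,sa\}$ we get $\E\theta_a^t\le1+(C/K+C\sqrt{t/a})^t$. This is bounded uniformly in $a$ if $s>0$ is a small constant. The $\theta_a$ are independent, so (iv) fails with probability at most $C^nK^{-sm}$.

\subsection{Comparison of the characteristic functions}

We work on $\mathcal G$ and in the disk $|u|<2K^{-4}$. By (i) and (ii), $|\omega_{ij}|\le CK^2(CK^{-3})^{j-i}\le8^{i-j}$ for $j>i>m_0$, so Lemma~\ref{lem:ratio}(a) applies. Let $k\in\{m_0,m\}$ and $n\le b\le\infty$, and put $E_i=D_{i,b}/D_{k+1,b}$, understood as a limit if $b=\infty$. The lemma and (ii) give
\begin{align}
  \label{eq:E1}
  |u^{l-k}E_{l+1}|\le4^{k-l}\qquad(k\le l\le b)\,.
\end{align}
For $i\le k$ we insert this bound and (i) in \eqref{eq:D}, and find $|E_i|\le CK\max_{i<l\le k+1}|E_l|$. Since $E_{k+1}=1$,
\begin{align}
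  \label{eq:E2}
  |E_i|\le K^{2k}\qquad(i\le k)\,.
\end{align}

First take $k=m_0$ and $b=\infty$. The function $E_1$ has the same zeros as $\zeta$, and $|E_1(0)|\ge K^{-m_0}$ by (iii). By Jensen's formula, the number of zeros in $|u|\le2K^{-5}$ is at most $3m_0\log K/\log(K/2)\le m$.

From now on take $k=m$. Put $\phi_l^b=u^{l-1}D_{l+1,b}/D_{m+1,b}$ and $g=(L_{11},\ldots,L_{1n})$. We keep all other entries fixed and define
\begin{align*}
  f_g=\sum_{l\ge1}L_{1l}\phi_l^\infty\,,\qquad p_g=\sum_{l\le n}L_{1l}\phi_l^n-\frac{u^n}{D_{m+1,n}}\,.
\end{align*}
In our disk, the zeros of $f_g$ are the points of $Z_L$, and the zeros of $p_g$ are the eigenvalues of $J_n$. Both functions are affine in $g$, and $\sum_l|\phi_l^b|\le2K^{2m}$ by \eqref{eq:E1} and \eqref{eq:E2}.

Let $g_0$ be a value of $g$ for which $\mathcal G$ holds, and set
\begin{align*}
  \eta=K^{-25m}\,,\qquad\mathcal U=\{g:\|g-g_0\|_\infty<3\eta\}\,.
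\end{align*}
For $g\in\mathcal U$ we have $|f_g|,|p_g|\le2K^{2m}$. By Lemma~\ref{lem:ratio}(b), $f_g-p_g$ vanishes to order at least $n-m$ at the origin. The Schwarz lemma gives
\begin{align}
  \label{eq:close}
  |f_g-p_g|\le4K^{2m}(4/K)^{n-m}\le K^{-n/2}\qquad(|u|\le4K^{-5},\ g\in\mathcal U)\,.
\end{align}

We also need a lower bound, which comes from Cartan's minimum modulus theorem \cite[Ch.~I, Thm.~11]{Levin}. If $f$ is holomorphic in $|u|\le2er$, with $f(0)=1$ and $|f|\le H$, then $|f|\ge H^{-7}$ in $|u|\le r$ outside disks whose radii sum to at most $r/8$. We apply this to $f_{g_0}/f_{g_0}(0)$ with $r=2K^{-5}$ and $H=K^{3m}$. It provides a radius $t\in[K^{-5},2K^{-5}]$ such that $|f_{g_0}|\ge K^{-22m}$ on $|u|=t$. Hence
\begin{align}
  \label{eq:lower}
  |f_g|\ge\tfrac12K^{-22m}\qquad(|u|=t,\ g\in\mathcal U)\,.
\end{align}

\subsection{Exact matching of the zeros}

Any polynomial of degree less than $m$ can be added to $p_g$ by a moderate change of $g$.

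\begin{lemma}
\label{lem:control}
On $\mathcal G$, for each $0\le j<m$ there is a vector $h\in\mathbb C^n$, not depending on the first row of $L$, such that $u^j=\sum_lh_l\phi_l^n$ and $\|h\|_\infty\le4^nK^{2m}$.
\end{lemma}

\begin{proof}
Let $L_n$ be the $n\times n$ corner of $L$. By \eqref{eq:D}, $u\phi_{i-1}^n=\sum_{l=i}^nL_{il}\phi_l^n$ for $2\le i\le n$. Suppose that $u^{a-1}=\sum_{l\ge a}h_l\phi_l^n$ with $a\ge2$. Then
\begin{align*}
  u^{a-2}=\sum_{l\ge a}(hL_n^{-1})_l\,\phi_{l-1}^n\,.
\end{align*}
We iterate this, starting from $u^{m-1}=\phi_m^n$. At stage $a$ we measure $h$ by $\sum_l2^{a-l}|h_l|$. The step from $a$ to $a-1$ multiplies this quantity by at most
\begin{align*}
  Y_a=\max_{a\le i\le n}y_i\,,\qquad y_i=\sum_l2^{i-l}|(L_n^{-1})_{il}|\,.
\end{align*}
Back substitution gives $y_a\le(\sqrt n+\chi_aY_{a+1})/|\hat L_{aa}|$, with $Y_{n+1}=0$. Therefore $V_a=\max\{K,\sqrt{a/n}\,Y_a\}$ satisfies $V_a\le\theta_aV_{a+1}$ and $V_{n+1}=K$. By (iv), $\prod_{a\le m}V_a\le K^{2m}$. Thus
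\begin{align*}
  \|h\|_\infty\le2^n\prod_{a\le m}\sqrt{n/a}\,V_a\le2^ne^{n/2}K^{2m}\,.\tag*{\qedhere}
\end{align*}
\end{proof}

For $g\in\mathcal U$ let $W_g$ be the monic polynomial whose zeros are those of $f_g$ in $|u|<t$. By \eqref{eq:lower} its degree is constant, hence at most $m$, and its coefficients are holomorphic in $g$. The remainder of $p_g-f_g$ on division by $W_g$ is
\begin{align*}
  s_g(u)=\frac1{2\pi i}\oint_{|v|=4K^{-5}}dv\,\frac{p_g(v)-f_g(v)}{W_g(v)}\,\frac{W_g(v)-W_g(u)}{v-u}\,.
\end{align*}
This is a polynomial of degree less than $m$. By \eqref{eq:close}, $|s_g|\le2^{m+2}K^{-n/2}$ for $|u|\le2K^{-5}$. The moduli of its coefficients therefore sum to at most $K^{6m-n/2}$. Lemma~\ref{lem:control} now gives a holomorphic map $\Phi$ on $\mathcal U$ with
\begin{align*}
  p_{\Phi(g)}=p_g-s_g\,,\qquad\|\Phi(g)-g\|_\infty\le4^nK^{8m-n/2}\le\delta:=K^{-n/3}\,.
\end{align*}
The function $p_{\Phi(g)}$ is divisible by $W_g$. On $|u|=t$ it differs from $f_g$ by less than the bound \eqref{eq:lower}. By Rouch\'e's theorem, \emph{$p_{\Phi(g)}$ and $f_g$ have exactly the same zeros in $|u|<t$.}

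It remains to compare volumes. Partition $\mathbb C^n=\mathbb R^{2n}$ into cubes of side $\eta$. Consider a cube that contains a point $g_0$ for which $\mathcal G$ holds, and construct $\Phi$ from that point. On the cube, Cauchy's estimate bounds the first derivatives of $\Phi(g)-g$ by $\delta/\eta\le K^{-n/4}$. So $\Phi$ is injective there, with real Jacobian at least $1-2n^2\delta/\eta$. Apart from a boundary layer of relative volume at most $4n\delta/\eta$, the cube is mapped into itself. If $g$ is uniform on the cube, the laws of the zeros of $f_g$ and of $p_g$ in the window thus differ by at most $6n^2\delta/\eta$ in total variation.

The true density of $g$ is a product of $n$ smooth densities of width $n^{-1/2}$. Replacing it by its average on each cube changes it by at most $Cn^{3/2}\eta$ in $L^1$. The cubes that contain no point of $\mathcal G$ have total mass at most the conditional probability of $\mathcal G^c$. Averaging over the entries that were kept fixed, we obtain
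\begin{align*}
  \dtv\le\Prob(\mathcal G^c)+Cn^{3/2}\eta+6n^2\delta/\eta\le C^nK^{-cn}\,.
\end{align*}
This proves Proposition~\ref{prop:tv}.

\section{Convergence of the Gaussian ensembles}
\label{sec:rmt}

We return to the original units. In this section $L$ has the bulk parameters, and $Z=Z_L$. By Proposition~\ref{prop:form}(b) we may work with $X$ instead of $M$.

\subsection{The resolvent}

\begin{lemma}
\label{lem:res}
Let $w=w_N$ be such that $\tau=|w|^2/\kappa N$ stays below a constant smaller than one. Put
\begin{align*}
  U_N(u)=\log\bigl\|(X-w-u)^{-1}e_1\bigr\|-\tfrac12\log(1-\tau)\,,\qquad U(u)=\log\frac{\|\psi(u)\|}{|\zeta(u)|}\,.
\end{align*}
There are couplings of $X$ and $L$ such that $U_N(u)-U(u)\to0$ in probability for every fixed $u\ne0$. Moreover, $\E\max\{U_N(u),0\}\le C$ uniformly in $N$ and $u\ne0$.
\end{lemma}

\begin{proof}
We use \eqref{eq:AQ}, and in this proof $m=\lceil\log N\rceil$. The variables $G_{ij}=A_{ij}+wQ_{ij}$ with $i<j$ or $i=j=1$ are independent standard Gaussians. They are independent of the remaining variables, whose density is proportional to
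\begin{align}
  \label{eq:chain}
  \prod_{j<N}(1-|\alpha_j|^2)^{\kappa(N-j)-1}e^{|w\alpha_j|^2}\prod_{j\ge2}|A_{jj}|^{2\kappa(j-1)}e^{-|A_{jj}-v_j|^2}\,,\qquad v_j=w\alpha_{j-1}\bar\alpha_j\,.
\end{align}

\emph{The coupling.} By convexity and Minkowski's inequality, the integral over $A_{jj}$ lies between $1$ and $e^{Cj|v_j|}$ times its value at $v_j=0$. Put $a_j=\sqrt N\alpha_j$. For $j\le m+2$, the density of $a_j$ given the other $\alpha$'s is therefore at most $C\exp(-c|a_j|^2+Cm|a_j|)$. So all these $a_j$ are bounded by $m^2$ with probability tending to one. On this event $|v_j|\le Cm^4/\sqrt N$ for $2\le j\le m+2$.

It then follows from \eqref{eq:chain} that, up to $o(1)$ in total variation, the variables $a_1,\ldots,a_{m+1}$ and $A_{22},\ldots,A_{m+1,m+1}$ are independent, with $A_{jj}\sim\nu_{\gamma_j}$ and with $a_j$ Gaussian of variance $1/\kappa(1-\tau)$. Then $G_{1l}-w\bar\alpha_l$ has variance $1/(1-\tau)$. Hence we can couple so that, with probability tending to one,
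\begin{align*}
  L_{1l}=\sqrt{1-\tau}\,(G_{1l}-w\bar\alpha_l)\,,\qquad L_{ii}=A_{ii}\quad(i\ge2)\,,\qquad L_{il}=G_{il}\quad(2\le i<l)
\end{align*}
for all indices up to $m$. Multiply the first row of $A-uQ$ by $\sqrt{1-\tau}$. By \eqref{eq:Q}, its $m\times m$ corner then differs from that of $L-uS$ by at most $N^{-1/3}$ in each entry. We may also assume that $\|A-uQ\|\le N^2$.

\emph{Localization.} Let $x$ solve rows $2,\ldots,N$ of $(A-uQ)x=0$, with $x_N=1$. Then
\begin{align}
  \label{eq:resx}
  \bigl\|(X-w-u)^{-1}e_1\bigr\|=\frac{\|x\|}{|[(A-uQ)x]_1|}\,.
\end{align}
The reciprocal of \eqref{eq:resx} is the modulus of the standard Gaussian $\sum_lG_{1l}x_l/\|x\|$ plus an independent term. This proves the bound on $\E\max\{U_N,0\}$.

Put $s_i=(\sum_{l\ge i}|x_l|^2)^{1/2}$. Row $i$ reads
\begin{align}
  \label{eq:row}
  u\rho_{i-1}x_{i-1}=(A_{ii}-uQ_{ii})x_i+(\xi_i+\mu_i)s_{i+1}\,.
\end{align}
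Here $\xi_i=\sum_{l>i}G_{il}x_l/s_{i+1}$ is a standard Gaussian independent of the other quantities on the right, and $|\mu_i|\le|w+u||\alpha_{i-1}|\le C|a_{i-1}|$.

Fix a large integer $k$. In what follows we discard events whose probability tends to zero when first $N\to\infty$ and then $k\to\infty$. We may thus assume that $|A_{ii}-uQ_{ii}|\ge i^{1/3}$ and $|\xi_i+\mu_i|\le\log i$ for $k<i\le m+1$. If
\begin{align}
  \label{eq:cone}
  s_{i+1}\le|x_i|\log i
\end{align}
for such an $i$, then \eqref{eq:row} gives $|x_{i-1}|\ge i^{1/4}|x_i|$, and \eqref{eq:cone} holds for $i-1$. If \eqref{eq:cone} fails for $i=m+1$, then $s_{m+1}\le2s_{m+2}$. In that case the Gaussian $\xi_{m+1}$ in \eqref{eq:row} ensures \eqref{eq:cone} for $i=m$, except with probability $4|u|^2/\log^2m$. Renormalizing to $x_k=1$, we conclude that
\begin{align*}
  |x_i|\le i^{-1/4}|x_{i-1}|\quad(k<i\le m)\,,\qquad s_m\le N^{-10}\,.
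\end{align*}
The last bound holds because $m!$ grows faster than any power of $N$.

\emph{Comparison.} Almost surely $\psi_k(u)\ne0$ and $\zeta(u)\ne0$. Let $y_i=x_i\mathbf 1_{i\le m}-\psi_i/\psi_k$. Then $y_k=0$, and $b=\sup_{i>k}2^{i-k}|y_i|$ is finite. The preceding bounds and \eqref{eq:psi} give
\begin{align*}
  |[(L-uS)y]_i|\le CN^{-1/3}2^{k-i}\qquad(i>k)\,.
\end{align*}
We may assume that $|L_{ii}|\ge i^{1/3}$ and $\sum_{l>i}2^{i-l}|L_{il}|\le\log i$ for all $i>k$. Solving row $i$ for $y_i$ gives
\begin{align*}
  2^{i-k}|y_i|\le i^{-1/3}(2|u|+\log i)\,b+CN^{-1/3}\,,
\end{align*}
so $b\le CN^{-1/3}$. Since $u\ne0$, rows $k,\ldots,2$ show in turn that $y_{k-1},\ldots,y_1$ tend to zero in probability. Hence $\|x\|-\|\psi\|/|\psi_k|$ and $\sqrt{1-\tau}\,[(A-uQ)x]_1-\zeta/\psi_k$ tend to zero. Equation~\eqref{eq:resx} completes the proof.
\end{proof}

\subsection{Stationarity and mixing}

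Apply Lemma~\ref{lem:res} with $w=0$ and with $w$ equal to a constant $a$. This shows that $U(\cdot+a)$ and $U$ have the same finite-dimensional distributions. The continuous field $e^{-U}=|\zeta|/\|\psi\|$ is therefore stationary, and so is its zero set $Z$.

Up to a common factor, $(\psi_l)_{l\ge i}$ depends only on the rows of $L$ below row $i$. By \eqref{eq:psi},
\begin{align*}
  \E\,\frac{|\psi_{i-1}|^2}{\sum_{l\ge i}|\psi_l|^2}\le\frac{\gamma_i}{|u|^2}\,.
\end{align*}
For fixed $k$ and $|u|\to\infty$, it follows that $e^{-U(u)}$ differs from $|\sum_{l>k}L_{1l}\psi_l|/(\sum_{l>k}|\psi_l|^2)^{1/2}$ by a term that tends to zero in probability. The latter expression is independent of the first $k$ columns of $L$. Every event can be approximated by one that depends on finitely many columns. Hence $e^{-U}$ is mixing, and so is $Z$.

\subsection{The limit process and its Palm version}

Let $\sigma\in[0,\infty]$ be the intensity of $Z$, and let $0\le\varphi\le1$ be a continuous function of configurations. We use \eqref{eq:T} and change variables from the Gaussian $L_{11}$ to a zero $x$. This gives
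\begin{align*}
  \E\sum_{x\in Z\cap B_\epsilon}\varphi\bigl((Z\setminus x)-x\bigr)=\frac1\pi\int_{B_\epsilon}d^2x\;\E\Bigl[|T'(x)|^2e^{-|T(x)|^2}\varphi\bigl((T^{-1}(T(x))\setminus x)-x\bigr)\Bigr]\,.
\end{align*}
Divide by the area of $B_\epsilon$ and let $\epsilon\to0$. If $\sigma<\infty$, Hurwitz's theorem and Fatou's lemma yield
\begin{align}
  \label{eq:palm}
  \sigma\,\E\varphi(Z^!)\ge\frac1\pi\,\E\Bigl[\frac{|L_{12}|^2}{|L_{22}|^2}\,\varphi\bigl(T^{-1}(0)\setminus0\bigr)\Bigr]\,.
\end{align}
Since $\E|L_{22}|^{-2}=1/\kappa$, the choice $\varphi=1$ shows that $\sigma\ge1/\pi\kappa$ in any case.

Now let $w$ be uniform in $B_{\sqrt{\kappa N}}$, and put $\Lambda_N=\spec X-w$. For each value of $w/\sqrt{\kappa N}$ we use the coupling of Lemma~\ref{lem:res}, which can be chosen measurably. Let $B$ be an open disk and $2B$ the concentric disk of twice the radius.

If $\Lambda_N$ has no point in $2B$, then $U_N$ is subharmonic there. In that case $\sup_BU_N\le|B|^{-1}\int_{2B}\max\{U_N,0\}$, and the right-hand side is bounded in probability. If $Z$ has a point in $B$, then $U$ exceeds any given level on a subset of $B$ of positive area. By the lemma and Fubini's theorem, the area of $\{u\in B:|U_N-U|>1\}$ tends to zero in probability. Together these facts give
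\begin{align}
  \label{eq:contain}
  \Prob(\Lambda_N\cap2B=\emptyset,\ Z\cap B\ne\emptyset)\to0\,.
\end{align}

There are $N$ eigenvalues, and $w$ is spread over an area $\pi\kappa N$. The mean density of $\Lambda_N$ is therefore at most $1/\pi\kappa$ everywhere. So $(\Lambda_N,Z)$ is tight, and in any subsequential limit $(\Lambda,Z)$ the same bound holds for $\Lambda$. By \eqref{eq:contain} and Lemma~\ref{lem:ties}, $Z\subset\Lambda$. Since $\sigma\ge1/\pi\kappa$, we must have $\Lambda=Z$ and $\sigma=1/\pi\kappa$.

Applying \eqref{eq:palm} to $\varphi$ and to $1-\varphi$ now shows that it is an equality. The configuration $T^{-1}(0)\setminus0$ consists of the zeros of
\begin{align*}
  \sum_{l\ge2}L_{1l}\frac{u^{l-2}F_{l+1}}{L_{33}\cdots L_{ll}}\,.
\end{align*}
This is the function $\zeta$ of the triangular matrix obtained from $L$ by deleting the second row and the first column. It does not involve $L_{22}$. The new diagonal is $L_{12},L_{33},L_{44},\ldots$, and the weight in \eqref{eq:palm} changes the law of $L_{12}$ from $\nu_1$ to $\nu_2$. Thus $Z^!$ is distributed like $Z_L$ with the pinned parameters \eqref{eq:pinned}. Together with Proposition~\ref{prop:tv}, this proves Theorem~\ref{thm:process}.

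\section{Distribution of the spacing ratios}
\label{sec:ratio}

The process $Z$ is ergodic with positive intensity, so it has infinitely many points. By Lemma~\ref{lem:ties} the points of $Z^!$ have distinct moduli. We define $P_\beta$ to be the law of the smallest point of $Z^!$ divided by the second smallest.

\subsection{The empirical distribution}

Let $0\le\varphi\le1$ be continuous on the closed unit disk, and let $\bar\varphi$ be its mean under $P_\beta$. For a continuous, compactly supported $\chi\ge0$ with integral $\pi\kappa$, put
\begin{align*}
  H(\Lambda)=\sum_{x\in\Lambda}\chi(x)\,\varphi(z(x))\,,
\end{align*}
where $z(x)$ is the ratio \eqref{eq:csr} at the point $x$. By the spatial ergodic theorem \cite{NZ}, $(\sigma|B_t|)^{-1}\sum_{x\in Z\cap B_t}\varphi(z(x))$ converges in $L^1$ to its Palm mean $\bar\varphi$ as $t\to\infty$. Given $\epsilon>0$, we can therefore choose $\chi$ so that $\E|H(Z)-\bar\varphi|\le\epsilon$.

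There are no ties, so $H$ is almost surely continuous at $Z$. By Theorem~\ref{thm:process}, $\limsup_N\E(\bar\varphi-H(\spec M-w))^+\le\epsilon$. For fixed $M$, the average of $H(\spec M-w)$ over $w$ is at most $N^{-1}\sum_k\varphi(z_k)$. Jensen's inequality thus gives
\begin{align*}
  \limsup_{N\to\infty}\E\Bigl(\bar\varphi-\frac1N\sum_k\varphi(z_k)\Bigr)^+\le\epsilon\,.
\end{align*}
The same bound holds for $1-\varphi$. This proves the convergence in probability asserted in Theorem~\ref{thm:ratio}.

\subsection{The error bound}

We take $n$ large and $R=n^{1/3}$, so that $K=n^{1/30}$ in Sec.~\ref{sec:conv}. The ratio is determined by the points in $B_R$ whenever there are at least two of them. By Theorem~\ref{thm:process},
\begin{align}
  \label{eq:reduce}
  \dtv(\pn,P_\beta)\le Ce^{-cn\log n}+\Prob\bigl(|Z^!\cap B_R|\le1\bigr)\,.
\end{align}

Call $x\in Z$ isolated if at most one other point lies within distance $R$ of it. For such an $x$, the centers $y\in x+B_{R/2}$ of empty disks of radius $R/8$ fill an area of at least $\pi R^2/5$. Each $y$ lies within distance $R/2$ of at most two isolated points. By stationarity,
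\begin{align}
  \label{eq:transport}
  \frac{R^2}{5\kappa}\,\Prob\bigl(|Z^!\cap B_R|\le1\bigr)\le2\,\Prob(Z\cap B_{R/8}=\emptyset)\,.
\end{align}

We bound this hole probability by a volume estimate, in the spirit of \cite{Nishry}. Use the bulk parameters, let $m$ be as in Sec.~\ref{sec:conv}, and put $r=R/8$ and $q=\lfloor r^2/6\rfloor$. Near the origin write
\begin{align*}
  \frac{F_1}{F_{m+1}}=1+\sum_{j\ge1}c_ju^j=\exp\sum_{j\ge1}h_ju^j\,.
\end{align*}
On $\mathcal G$ this function is holomorphic in $B_R$ and bounded by $K^{3m}\le e^{n^2}$, by \eqref{eq:E2} and (iii). If it has no zero in $B_r$, Carath\'eodory's inequality gives $|h_j|\le2n^2r^{-j}$.

Given all other entries, $(c_1,\ldots,c_q)$ is a triangular affine function of the Gaussians $L_{12},\ldots,L_{1,q+1}$, with diagonal coefficients $(L_{11}\cdots L_{j+1,j+1})^{-1}$. Its density is therefore at most
\begin{align*}
  \pi^{-q}\,\E\prod_{j=1}^q|L_{11}\cdots L_{j+1,j+1}|^2\le\pi^{-q}(3q)^{q(q+3)/2}\,.
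\end{align*}
The map from $(h_1,\ldots,h_q)$ to $(c_1,\ldots,c_q)$ is triangular with unit diagonal, so it preserves volume. Using \eqref{eq:good}, we obtain
\begin{align*}
  \Prob(Z\cap B_r=\emptyset)\le\Prob(\mathcal G^c)+(12qn^4)^q\Bigl(\frac{3q}{r^2}\Bigr)^{q(q+1)/2}\le Ce^{-cn\log n}+Ce^{-cn^{4/3}}\,.
\end{align*}
With \eqref{eq:reduce} and \eqref{eq:transport} this gives $\dtv(\pn,P_\beta)\le Ce^{-cn\log n}$. Small $n$ are covered by enlarging $C$. As a limit in total variation of laws with densities, $P_\beta$ has a density, and \eqref{eq:main} follows. This completes the proof of Theorem~\ref{thm:ratio}.

\section{Summary}
\label{sec:summary}

We have constructed an approximation to the distribution of complex spacing ratios for the Gaussian ensembles of the Ginibre, \AId, and \AIId classes, and proved that its error is at most $Ce^{-cn\log n}$. This provides the rapidly converging approximation asked for in \cite{DW}. The symmetry class enters only through the laws of $n$ entries of the matrix \eqref{eq:J}, and pinning an eigenvalue changes only these laws. Because the estimate holds in total variation, the same matrix gives every bounded statistic of a fixed window with an error of the same order.

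Some questions remain. The constants produced by our proof are poor, and we have not studied numerically how small $n$ can be in practice. For $\beta=2$ our approximation is not the formula of \cite{DW}, and we do not have a closed expression for $\pn$ at general $n$. It would also be interesting to prove that the pinned Gaussian distributions of \cite{Kawabata} converge only algebraically, as the available data suggest.

\end{document}
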